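# No-Regret Learning in Games between Additive and Multiplicative Noise: Minimax Rates and Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsieh, Antonakopoulos, Cevher and Mertikopoulos showed that the players of a variationally stable game can have constant regret under multiplicative gradient noise, while additive noise leads to regret of order $\sqrt T$. We determine what happens at every noise level between these two. If the variance of a player's feedback is at most a function $\psi$ of that player's gradient norm, the dimension-free minimax regret is of order $T\varepsilon^2$, where $T\varepsilon^4=\varepsilon^2+\psi(\varepsilon)$. Uncoupled dynamics attain this rate in every smooth unconstrained convex game, with no stability assumption. The matching lower bound holds in two-player zero-sum games, even when one randomized algorithm controls both players. Hence constant regret is possible *if and only if* the noise is multiplicative. A second algorithm, which knows neither the game nor $\psi$, attains the optimal rate for every $\psi$ up to logarithmic factors and has $\tilde O(\sqrt T)$ regret against adversaries. Finally, convex potential games tolerate strictly more noise: their threshold is $\psi(v)=v^{4/3}$.

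## 1 Introduction

A learner who faces an adversary for $T$ rounds must accept regret of order $\sqrt T$. Learners who face each other in a fixed game can do far better, because their environment is predictable. With exact gradients, polylogarithmic regret was obtained first in zero-sum games [2, 3] and then in general games [4, 5, 6]. Constant regret is now known in all finite games [7, 8, 9].

Noise threatens this predictability. Hsieh et al. [1] discovered that constant regret survives in variationally stable games if the noise is *multiplicative*, meaning that its standard deviation is at most proportional to the gradient norm. They presented this as a first estimate of how much uncertainty constant or polylogarithmic regret can withstand. They also asked whether variational stability can be dispensed with under noise.

Natural sources of noise fall between the additive and multiplicative models. For example, randomly rounding the length of a gradient to an integer gives a variance proportional to that length when it is small. Such noise vanishes at equilibrium, but more slowly than the signal. This leaves the following question.

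> *For a given relation between signal and noise, what is the least regret that the players of a game can guarantee?*

**Our contributions in relation to earlier work.** We describe the noise by a *profile* $\psi$, which bounds the variance in terms of the gradient norm. As in [1], actions are unconstrained and guarantees do not depend on the dimension.

1. We prove a lower bound for every profile and horizon, valid for all algorithms in convex-concave zero-sum games. It shows that the sufficient condition of [1] for constant regret is also necessary.
2. We match this bound up to a constant factor in *all* smooth convex games, using uncoupled dynamics. Variational stability therefore has no effect on the minimax rate.
3. We give one parameter-free method that is optimal for all profiles up to logarithmic factors. It also has $\tilde O(\sqrt T)$ adversarial regret.
4. We determine the regret exponents of convex potential games. They agree with those of general games under additive and multiplicative noise, and are strictly smaller for every power profile in between.

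| Profile $\psi(v)$ | Zero-sum games, and all convex games | Convex potential games |
|---|---|---|
| $1$ (additive) | $\Theta(\sqrt T)$ | $\tilde\Theta(\sqrt T)$ |
| $v$ | $\Theta(T^{1/3})$ | $\tilde\Theta(T^{1/5})$ |
| $v^{2\alpha}$, $2/3<\alpha<1$ | $\Theta(T^{(1-\alpha)/(2-\alpha)})$ | constant |
| $v^2\log(e+1/v)$ | $\Theta(\log T)$ | constant |
| $\sigma^2v^2$ (multiplicative) | $\Theta(1+\sigma^2)$ | constant |

*Table 1. Minimax regret for large $T$. Upper bounds for the first and last profiles were known in variationally stable games [1], with dependence $(1+\sigma^2)^2$ in the last.*

Appendix B discusses further related work and the origins of our techniques.

## 2 Problem Setup

**Regret in continuous games.** Each player $i\in\{1,\dots,N\}$ chooses $x^i\in\mathbb R^{d_i}$ and has a loss $\ell^i(\mathbf x)$, where $\mathbf x=(x^i,\mathbf x^{-i})$ is the joint action. We write $V^i=\nabla_{x^i}\ell^i$. Norms of vectors are Euclidean.

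**Assumption 1 (Convexity and smoothness).** Each $\ell^i(\cdot,\mathbf x^{-i})$ is convex. For some $L\ge1$, each $V^i$ is $L$-Lipschitz and satisfies $\|V^i(0)\|\le L$.

We do not assume that an equilibrium exists. We scale actions so that the benchmarks lie in the unit ball, and set

$$\mathrm{Reg}^i_T(p)=\sum_{t=1}^T\big[\ell^i(\mathbf x_t)-\ell^i(p,\mathbf x_t^{-i})\big],\qquad \mathrm{Reg}^i_T=\max_{\|p\|\le1}\mathrm{Reg}^i_T(p).$$

By convexity, $\mathrm{Reg}^i_T(p)$ is at most the *linearized regret* $\sum_t\langle V^i(\mathbf x_t),x^i_t-p\rangle$.

**Feedback and noise profiles.** In round $t$, player $i$ observes only $g^i_t=V^i(\mathbf x_t)+\xi^i_t$. Let $\mathbb E_t$ denote expectation conditional on $\mathbf x_t$ and the past.

**Assumption 2 (Noise profile).** We have $\mathbb E_t[\xi^i_t]=0$ and $\mathbb E_t\|\xi^i_t\|^2\le\psi(\|V^i(\mathbf x_t)\|)$. Here $\psi\ge0$ is nondecreasing and $\psi(v)/v^2$ is nonincreasing.

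Thus a larger gradient may be noisier, but its guaranteed signal-to-noise ratio is no worse. The model of [1] is $\psi(v)=\sigma_A^2+\sigma_M^2v^2$. Every profile is continuous on $(0,\infty)$, and considering $v\le s$ and $v\ge s$ separately gives

$$\psi(v)\le\frac{\psi(s)}{s^2}\,(v^2+s^2)\qquad\text{for all }v\ge0,\ s>0.\tag{1}$$

## 3 The critical gradient level: Definition, a test case, and difficulties

Let $\varepsilon_T$ be the unique positive solution of $T\varepsilon^2=1+\psi(\varepsilon)/\varepsilon^2$, and put

$$b_T=T\varepsilon_T^2=1+\psi(\varepsilon_T)/\varepsilon_T^2.\tag{2}$$

As $T$ grows, $\varepsilon_T$ decreases to $0$ and $b_T$ is nondecreasing. For $\psi(v)=v^{2\alpha}$ with $\alpha\in[0,1]$, we get $b_T\asymp T^{(1-\alpha)/(2-\alpha)}$. In the model of [1], we get $b_T\asymp1+\sigma_M^2+\sigma_A\sqrt T$.

The following informal example explains this definition.

**Example 1.** Let $n$ be even, fix $z_0=\varepsilon=n^{-1/2}$, and consider

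$$\min_{z_2,z_4,\dots,z_n}\ \max_{z_1,z_3,\dots,z_{n-1}}\ \sum_{j\text{ odd}}z_j(z_{j-1}-z_{j+1}).$$

Starting from the origin, gradients uncover the coordinates one at a time. While $z_n=0$, the sum of the regrets against the benchmarks $(\varepsilon,\dots,\varepsilon)$ grows by $\varepsilon^2$ per round. Noise can conceal a signal of size $\varepsilon$ for about $1+\psi(\varepsilon)/\varepsilon^2$ rounds. The chain should therefore last $T$ rounds when $\varepsilon\lesssim\varepsilon_T$, which suggests regret $b_T$.

This is not yet a lower bound, since the players can amplify the signal by taking large actions. We must cap the signal without losing convexity or concavity. Moreover, the noise that hides a coordinate must be justified by the gradient of the player who owns it.

The upper bound faces a different difficulty. Optimistic methods control the *sum* of the regrets. Without variational stability, one player's very negative regret can conceal another's large positive regret.

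## 4 Minimax regret with noisy feedback

**Optimism with a reserve.** Our method keeps the main idea of [1], an extrapolation step much larger than the update step. In addition, each player records negative regret as a *reserve*. A large reserve slows down both the player's update and the averaging of the player's gradient prediction. The extrapolation step stays of constant order.

Set

$$\lambda=\frac1{120L\sqrt N},\qquad B=\lceil202\,b_T\rceil,\qquad r(a,S)=a-\frac{\|S\|^2}{a}.$$

We omit the player index. Start from $a_1=100$ and $S_1=m_1=0$. In stage $k$, put $u_k=S_k/a_k$ and $\beta_k=1/r(a_k,S_k)$, and play

$$X_k=-\frac{2u_k+m_k}{1+\|u_k\|^2}$$

for $B$ rounds. Let $\tilde h_k$ be $\lambda$ times the average feedback of these rounds. Let $h_k$ be its projection onto the ball of radius $1/4$. Then update

$$\begin{aligned}
S_{k+1}&=S_k+h_k, & m_{k+1}&=(1-\beta_k)m_k+\beta_kh_k,\\
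a_k'&=a_k-\langle h_k,X_k\rangle-\tfrac1{20}\|h_k\|^2,\quad & a_{k+1}&=a_k'+c_k,
\end{aligned}\tag{RO}$$

where $c_k=(100-r(a_k',S_{k+1}))_+$. The *credit* $c_k$ keeps the reserve $r$ at least $100$, and the total credit controls the regret.

**A weighted descent inequality.** The next lemma drives the analysis. All proofs are in the appendix.

**Lemma 1.** *Let Assumption 1 hold and let all players run (RO). For player $i$, write*

$$v_k=\lambda V^i(\mathbf X_k),\qquad\zeta_k=\tilde h_k-v_k,\qquad\mathcal E_k=\beta_k\big(1+2\|m_k-v_k\|^2\big).$$

*For every realization of the noise,*

$$\mathcal E_{k+1}+10^{-4}c_k\le\mathcal E_k-\tfrac14\beta_k^2\big(\|h_k\|^2+\|m_k\|^2\big)+7\beta_k^2\|\zeta_k\|^2+6\|v_{k+1}-v_k\|^2,\tag{3}$$

$$\|X_{k+1}-X_k\|^2\le101\,\beta_k^2\big(\|h_k\|^2+\|m_k\|^2\big).\tag{4}$$

The negative term in (3) has two uses. By (4), it pays for the disturbance that a player causes to the others. It also has the same weight $\beta_k^2$ as the noise term, so it absorbs the noise whenever the gradient exceeds $\varepsilon_T$. Since $\mathcal E_k$ and $c_k$ are nonnegative, summing over the players bounds each player's credit.

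**Theorem 1.** *Let Assumptions 1 and 2 hold and let all players run (RO). For a universal constant $C$ and every player $i$,*

$$\mathbb E[\mathrm{Reg}^i_T]\le C\,L\,N^{3/2}\,b_T.$$

Under multiplicative noise, $B$ does not depend on $T$, so a single run has bounded expected regret at all times.

**A matching lower bound.** Call an algorithm *centralized* if it chooses the joint action as an arbitrary randomized function of all players' past feedback.

**Theorem 2.** *For every profile $\psi$ and horizon $T$, there is a dimension in which the following holds. For every centralized algorithm, there are a two-player zero-sum game satisfying Assumption 1 with $L=1$, an oracle satisfying Assumption 2, and fixed benchmarks $\|p^1\|,\|p^2\|\le1$ such that*

$$\mathbb E\big[\mathrm{Reg}^1_T(p^1)+\mathrm{Reg}^2_T(p^2)\big]\ge2^{-13}\min\{T,b_T\}.$$

*The game has an equilibrium in the unit ball. The oracle's answer depends only on the current joint action and a fresh coin toss.*

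In particular, these games satisfy the variational stability assumption of [1].

Fix $N\ge2$ and $L$. Let $\mathcal R_T(\psi)=\inf\sup\max_i\mathbb E[\mathrm{Reg}^i_T]$, with the infimum over algorithms and the supremum over all dimensions, games and oracles satisfying Assumptions 1 and 2.

**Corollary 1.** *Whether algorithms are uncoupled or centralized, $\mathcal R_T(\psi)=\Theta(\min\{T,b_T\})$, with constants depending only on $N$ and $L$. Moreover:*

*(a) $\mathcal R_T(\psi)$ is bounded if and only if $\psi(v)\le\sigma^2v^2$ for some $\sigma$ and all $v$.*

*(b) For $\kappa>0$, $\mathcal R_T(\psi)=O(\log^\kappa T)$ if and only if $\psi(v)=O(v^2\log^\kappa(1/v))$ as $v\to0$.*

## 5 Adapting to an unknown profile

The method (RO) requires the players to agree on the batch length $B$. If profiles are unknown and differ between players, each needs the others to move slowly on a different time scale. Our second method limits a player's movement on all time scales at once. It takes a gradient step from an average of the actions played $1,2,4,8,\dots$ rounds earlier.

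Let $J=\lceil\log_2(T+2)\rceil$. Each player goes through their own phases $q=0,\dots,2J-1$, with $\Lambda=2^q$. When a phase begins in round $t_0$, set $y_s=0$ for all $s\le t_0$. In round $t$, play $y_t$ and compute

$$y_{t+1}=\sum_{j=0}^{J-1}2^{-j-1}\,y_{t+1-2^j}-\frac{g_t}{\Lambda}.\tag{LB}$$

The phase ends after round $t$ if

$$\sum_{s=t_0}^t\|g_s\|^2>\Lambda^2\qquad\text{or}\qquad Q_t:=-\frac1\Lambda\sum_{s=t_0}^t\langle g_s,y_{s+1}\rangle>25J.$$

A player who completes all phases plays $0$ from then on. The only input is $T$. Restarting at powers of two removes this input at the cost of one more logarithm.

**Regret.** We first consider arbitrary opponents.

**Proposition 1.** *Let player $i$ run (LB), with convex losses, noise satisfying Assumption 2, and $\|V^i(\mathbf x_t)\|\le\bar V$ for all $t$. Then*

$$\mathbb E[\mathrm{Reg}^i_T]\le3J+\bar V^2+26J^{3/2}\sqrt{T\big(\bar V^2+\psi(\bar V)\big)}.$$

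**Theorem 3.** *Let all players run (LB), and let Assumptions 1 and 2 hold for player $i$. For a universal constant $C$,*

$$\mathbb E[\mathrm{Reg}^i_T]\le C\big(L\sqrt N\,b_T\,J^5+NL^2J^2\big).$$

Nothing is assumed about the other players' losses or noise. Each player therefore obtains, up to logarithms, the minimax rate of their own profile.

The proof shows that $Q_t$ is a squared norm measuring movement across all scales. The second stopping rule keeps this norm small, and a phase ended by that rule alone earns enough negative regret to pay for the next phase. When all trajectories have small norm, the first rule is unlikely to apply once $\Lambda$ is well above $b_T$.

## 6 Potential games

The threshold in Corollary 1 is not inherited from single-agent optimization. Call a game a *convex potential game* if $(V^i)_i=\nabla\Phi$, where $\Phi$ is convex, has a $1$-Lipschitz gradient, and has a minimizer in the unit ball.

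**Theorem 4.** *Fix $N$, $\sigma\ge1$ and $\alpha\in[0,1]$.*

*(a) Suppose that $\psi(v)\le\sigma^2v^{2\alpha}$ on $(0,1]$. There are uncoupled dynamics whose expected regret in every convex potential game is $O(1)$ if $\alpha>2/3$, and $\tilde O(T^{(2-3\alpha)/(4-3\alpha)})$ otherwise.*

*(b) If $\psi(v)=v^{2\alpha}$ with $\alpha\le2/3$, every algorithm has worst-case expected regret $\Omega(T^{(2-3\alpha)/(4-3\alpha)})$ in this class, already for one player.*

For $2/3<\alpha<1$, the same noise thus permits constant regret under a common convex objective and forces polynomial regret in zero-sum games.

## 7 Concluding remarks

Equation (2) determines the dimension-free minimax regret for every profile between additive and multiplicative noise. It identifies multiplicative noise as the exact boundary of constant regret.

Several questions remain. Our lower bounds use a dimension that grows with $T$, and faster rates may be possible in fixed dimension. We have not optimized the dependence on $N$. We also do not know whether adapting to $\psi$ must cost a logarithmic factor, or whether convex potential games admit bounded regret at exactly $\alpha=2/3$.

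# Appendix

## A Prelude

Appendix C proves Lemma 1 and Theorem 1. Appendix D proves Theorem 2 and Corollary 1. Appendix E proves Proposition 1 and Theorem 3. Appendix F proves Theorem 4, reusing Lemma 2 from Appendix D.

## B Further Related Work

Multiplicative noise was studied in cocoercive problems in [10, 11]. Recent work on state-dependent noise [12, 13] concerns last-iterate convergence rather than regret. In variationally stable games, the rate of Theorem 1 can also be obtained by feeding batch averages to the method of [1] and using (1). What Theorem 1 adds is the extension to all convex games.

The reserve in (RO) builds on lifted regret [5] and on slowing down players with negative regret [6]. We take from [7, 9] the idea of making a player's movement proportional to the square root of that player's weight. Those works assume exact feedback. To accommodate noise, we also tie the averaging rate of the prediction to this weight.

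The lower bound combines a bilinear chain in the style of [14], the Bernoulli masking of [15], and the random embedding and soft projection of [16]. Our additions are a saturated chain that remains convex-concave and a mask whose variance is controlled by its owner's gradient.

The update (LB) is related to regularization with several anchors [17] and to discrete fractional derivatives [18]. Theorem 4 uses Nesterov's method and chain [19], the stochastic analysis of [20], and the gradient-norm decrease observed in [21].

## C Regret Analysis with a Known Profile

**Proof of Lemma 1.** We show inductively that $a_k\ge r(a_k,S_k)\ge100$ and $\|m_k\|\le1/4$ for every player. Assume this at stage $k$ and drop the index. Then $\|u\|<1$ and $\|X\|\le5/4$, so

$$\|v\|\le\lambda L\big(1+\tfrac54\sqrt N\big)\le\tfrac1{40}.$$

Since $v$ lies in the ball onto which $\tilde h$ is projected, $\|h-v\|\le\|\zeta\|$.

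Put $\theta=a'-a$, so that $|\theta|\le2\|h\|\le1/2$. Let $r=r(a,S)$, $r'=r(a',S+h)$ and $\Delta=r'-r$. Expanding $S+h=a'u+(h-\theta u)$ and using the definition of $X$ gives

$$\begin{aligned}\Delta&=(1+\|u\|^2)\theta-2\langle u,h\rangle-\frac{\|h-\theta u\|^2}{a'}\\&=\langle h,m\rangle-\frac{1+\|u\|^2}{20}\|h\|^2-\frac{\|h-\theta u\|^2}{a'}.\end{aligned}$$

As $\|h-\theta u\|\le3\|h\|$ and $a'\ge99.5$, we obtain

$$\Delta\ge\langle h,m\rangle-\tfrac15\|h\|^2,\qquad c\le|\Delta|\le0.3\|h\|.$$

The function $r$ increases in $a$ with slope at least $1$. Hence $r(a_{k+1},S_{k+1})\ge r'+c\ge100$. Also, $m_{k+1}$ is a convex combination of $m$ and $h$. This completes the induction.

*The reserve.* If $c>0$, then $r'+c=100$. In all cases, therefore,

$$\beta_{k+1}+10^{-4}c\le\frac1{r'}=\beta-\beta^2\Big(\Delta-\frac{\Delta^2}{r'}\Big).$$

Let $e=m-v$. Use $2\langle h,m\rangle=\|h\|^2+\|m\|^2-\|h-m\|^2$ and $\frac12\|h-m\|^2\le\|e\|^2+\|\zeta\|^2$ to get

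$$\beta_{k+1}+10^{-4}c\le\beta-\tfrac14\beta^2(\|h\|^2+\|m\|^2)+\beta^2(\|e\|^2+\|\zeta\|^2).\tag{5}$$

*The prediction.* With $w=v_{k+1}-v_k$, we have $e_{k+1}=(1-\beta)e+\beta(h-v-w/\beta)$. By convexity,

$$\|e_{k+1}\|^2\le(1-\beta)\|e\|^2+2\beta\|\zeta\|^2+2\|w\|^2/\beta.$$

Moreover, $\beta_{k+1}\le1/(r-\frac13)\le\beta(1+\beta/2)$. Consequently,

$$\beta_{k+1}\|e_{k+1}\|^2\le\beta\|e\|^2-\tfrac12\beta^2\|e\|^2+3\beta^2\|\zeta\|^2+3\|w\|^2.$$

Adding twice this inequality to (5) proves (3).

*The movement.* The difference $u_{k+1}-u=(h-(\theta+c)u)/a_{k+1}$ has norm at most $4\beta\|h\|$. For $\|m\|\le1/4$, the action $X$ is $\frac94$-Lipschitz in $u$ and $1$-Lipschitz in $m$. Thus $\|X_{k+1}-X_k\|\le\beta(10\|h\|+\|m\|)$, and Cauchy–Schwarz gives (4). ∎

**Proof of Theorem 1.** Write $\varepsilon=\varepsilon_T$. The number of complete stages is $K=\lfloor T/B\rfloor$, and $K\varepsilon^2\le1$. Let $\mathbb E^k$ condition on the start of stage $k$.

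The errors within a stage are martingale differences. Hence (1), (2) and the choice of $B$ give

$$\mathbb E^k\|\zeta_k\|^2\le\tfrac1{202}\big(\|v_k\|^2+\lambda^2\varepsilon^2\big).$$

Since $\|v_k\|^2\le2\|h_k\|^2+2\|\zeta_k\|^2$, it follows that

$$\mathbb E^k\|\zeta_k\|^2\le\tfrac1{100}\big(\mathbb E^k\|h_k\|^2+\lambda^2\varepsilon^2\big).\tag{6}$$

By Lipschitz continuity, $\sum_i\|v^i_{k+1}-v^i_k\|^2\le120^{-2}\sum_i\|X^i_{k+1}-X^i_k\|^2$. Summing (3) over the players and applying (4) gives

$$\sum_i\big(\mathcal E^i_{k+1}+10^{-4}c^i_k\big)\le\sum_i\Big[\mathcal E^i_k+(\beta^i_k)^2\big(7\|\zeta^i_k\|^2-\tfrac18\|h^i_k\|^2\big)\Big].$$

The weight $\beta^i_k\le1/100$ is known at the start of the stage, and $\mathcal E^i_1\le1.01/100$. Taking expectations, using (6) and telescoping yields

$$\mathbb E\sum_i\sum_{k\le K}c^i_k\le102N.\tag{7}$$

Now fix a player. Since $\|S_{K+1}\|\le a_{K+1}$, the update of $a_k$ implies

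$$\max_{\|p\|\le1}\sum_{k\le K}\langle h_k,X_k-p\rangle\le100+\sum_{k\le K}c_k-\tfrac1{20}\sum_{k\le K}\|h_k\|^2.$$

To pass to the true gradients, write $v_k=h_k+(\tilde h_k-h_k)-\zeta_k$. The clipping error satisfies

$$\|\tilde h_k-h_k\|\le\big(\|\zeta_k\|-\tfrac15\big)_+\le\tfrac54\|\zeta_k\|^2,$$

so it contributes at most $3\|\zeta_k\|^2$. Also, $\mathbb E\sum_k\langle\zeta_k,X_k\rangle=0$ and $\mathbb E\|\sum_k\zeta_k\|\le1+\mathbb E\sum_k\|\zeta_k\|^2$. With (6) and (7), we conclude that

$$\mathbb E\max_{\|p\|\le1}\sum_{k\le K}\langle v_k,X_k-p\rangle\le101+102N+\mathbb E\sum_{k\le K}\big(4\|\zeta_k\|^2-\tfrac1{20}\|h_k\|^2\big)\le204N.$$

The incomplete stage adds at most $1$ on this scale. Multiplying by $B/\lambda$ proves the theorem. ∎

## D Lower Bounds

### D.1 Hiding a chain

Let $0<\nu,\delta\le1$. Call $W:\mathbb R^n\to\mathbb R^n$ a *$(\nu,\delta)$-chain* if $|W_j|\le\nu$ everywhere, and if $W_j(z)=0$ whenever $j\ge2$ and $|z_l|\le\delta$ for all $l\ge j-1$.

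We replace each coordinate by a block $x_j\in\mathbb R^d$, owned by one player. Given unit vectors $u_1,\dots,u_n$ and $M\ge144$, set $\mu=6/M$ and

$$z_j(x_j)=\frac{\langle u_j,x_j\rangle}{\sqrt{1+\|x_j\|^2/M^2}},\qquad V_j(\mathbf x)=W_j(z)\nabla z_j(x_j)+\mu x_j.\tag{8}$$

With $\gamma=(1+\|x_j\|^2/M^2)^{-1/2}$, we have $\gamma\|x_j\|\le M$ and

$$\nabla z_j=\gamma\big(u_j-\gamma^2\langle u_j,x_j\rangle x_j/M^2\big).$$

Thus $\|\nabla z_j\|\le\gamma\le1$. Differentiating again gives $\|\nabla^2z_j\|\le6/M=\mu$. Two facts follow.

- If $W$ is $L_0$-Lipschitz, then $V$ is $(L_0+12/M)$-Lipschitz.
- If $f$ is convex in some coordinates, with partial derivatives in $[-1,1]$, then $f(z)+\frac\mu2\sum_j\|x_j\|^2$ is convex in the corresponding blocks. Indeed, $f$ is a supremum of affine functions with coefficients in $[-1,1]$, and $sz_j+\frac\mu2\|x_j\|^2$ is convex for $|s|\le1$.

**Lemma 2.** *Let $W$ be a $(\nu,\delta)$-chain. Suppose that $80T\le n(1+\psi(\nu)/\nu^2)$ and $d\ge20nTM^2/\delta^2$. For every centralized algorithm, there are unit vectors $u_j$ and an oracle for (8), satisfying Assumption 2, such that with probability at least $9/10$ we have $|z_n|\le\delta$ in all $T$ rounds.*

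*Proof.* Define $\rho\in(0,1]$ by $1/\rho=1+\psi(\nu)/(4\nu^2)$, and let $\omega_t$ be independent Bernoulli$(\rho)$ variables. Let $k(\mathbf x)$ be the largest $j\ge1$ with $|z_j|>\delta$, or $0$ if there is none.

*The oracle.* Put $j=k(\mathbf x_t)+1$. If $j\le n$ and $|\langle u_j,x_{t,j}\rangle|\le\|x_{t,j}\|/2$, multiply the term $W_j\nabla z_j$ in (8) by $\omega_t/\rho$. Report every other term exactly.

This oracle is unbiased. When the mask applies, let $s=\|W_j\nabla z_j\|\le\gamma|W_j|\le\nu$. The component of $V_j$ orthogonal to $x_{t,j}$ has norm at least $\gamma|W_j|/2\ge s/2$. Only the owner $i$ of block $j$ receives noise, and its variance is

$$s^2(1/\rho-1)=\frac{s^2}{4}\,\frac{\psi(\nu)}{\nu^2}\le\psi(s/2)\le\psi(\|V^i\|).$$

*A truncated run.* Draw the $u_j$ independently and uniformly from the sphere. Let $k_t=\sum_{s<t}\omega_s$. Consider the run in which all terms $W_j\nabla z_j$ with $j>k_{t+1}$ are deleted from the answer in round $t$.

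Fix $j$, and condition on the coins, the algorithm's randomness, and all $u_l$ with $l\ne j$. As long as $k_t<j$, the action $x_{t,j}$ depends on $u_j$ only through the earlier inner products $\langle u_j,x_{s,j}\rangle$.

Orthonormalize these actions in order, adding an arbitrary new direction whenever an action supplies none. Given the coordinates of $u_j$ already seen, its remaining part is uniform on a sphere in the orthogonal complement. The successive coordinates therefore have the law of the first coordinates of a uniform unit vector. Hence the projection of $u_j$ onto the span of these actions has expected squared norm at most $T/d$.

By Markov's inequality and a union bound, with probability at least $19/20$,

$$|\langle u_j,x_{t,j}\rangle|\le(\delta/M)\|x_{t,j}\|\qquad\text{for all }t\le T,\ j>k_t.\tag{9}$$

*Comparison with the true run.* On (9), we have $|z_j|\le\delta$ for $j>k_t$, so $k(\mathbf x_t)\le k_t$. Consider a deleted term, with $j>k_{t+1}$. If $j\ge k(\mathbf x_t)+2$, it vanishes by the chain property. Otherwise $k(\mathbf x_t)=k_t=k_{t+1}=j-1$. Then $\omega_t=0$, and (9) ensures that the mask applies, so the term again vanishes. The two runs therefore coincide on (9).

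Finally, $\Pr(k_T\ge n)\le\rho T/n\le1/20$. The conclusion holds with probability at least $9/10$ for random $u_j$, and hence for some fixed choice. ∎

### D.2 The zero-sum game

**Proof of Theorem 2.** Let $n$ be the smallest even integer with $n\ge80/\min\{1,\varepsilon_T^2\}$, and put $\varepsilon=n^{-1/2}\le\varepsilon_T$. Then

$$n\big(1+\psi(\varepsilon)/\varepsilon^2\big)\ge nb_T\ge80T,\qquad T\varepsilon^2\ge\min\{T,b_T\}/82.\tag{10}$$

*The chain.* Let $\varphi$ be the odd function with $\varphi'(s)=\min\{1,(3-|s|)_+\}$. Thus $\varphi(s)=s$ on $[-2,2]$ and $|\varphi|\le5/2$. Let $P$ be the even $C^1$ function that vanishes on $[-2,2]$ and has $P''=5|\varphi''|$ almost everywhere. Then $P\ge0$ and $|P'|\le5$. Write $\varphi_a(s)=a\varphi(s/a)$ and $P_a(s)=a^2P(s/a)$.

For $0<\delta\le\varepsilon$ and $z_0=\varepsilon$, define

$$f(z)=\frac1{24}\sum_{j=1}^n(-1)^{j-1}\Big[\varphi_\varepsilon(z_{j-1})\varphi_\varepsilon(z_j)-\varphi_\delta(z_{j-1})\varphi_\delta(z_j)-P_\varepsilon(z_j)-P_\delta(z_j)\Big].$$

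The first product caps the signal in Example 1. The second cancels it near the origin. The penalties restore convexity and concavity.

Let $W_j=(-1)^j\partial_jf$ and $D^a_j=\varphi_a(z_{j+1})-\varphi_a(z_{j-1})$, with $z_{n+1}=0$. Then

$$24W_j=\varphi_\varepsilon'(z_j)D^\varepsilon_j-\varphi_\delta'(z_j)D^\delta_j+P_\varepsilon'(z_j)+P_\delta'(z_j).$$

Since $|D^a_j|\le5a$, this is an $(\varepsilon,\delta)$-chain. Moreover, $|\varphi_a''D^a_j|\le P_a''$. Almost everywhere, we therefore have $0\le24\,\partial_jW_j\le20$ and $24|\partial_{j\pm1}W_j|\le1$. Hence $W$ is $\frac{22}{24}$-Lipschitz. As $f$ is separable within each parity class, it is convex in the even coordinates and concave in the odd ones.

*The game.* Give the even blocks to player 1 and the odd blocks to player 2. Set

$$\ell^1=-\ell^2=F,\qquad F(\mathbf x)=f(z)+\frac\mu2\sum_j(-1)^j\|x_j\|^2.$$

Its gradient field is (8). By the two facts following (8), and because $\|V(0)\|\le\varepsilon$, Assumption 1 holds with $L=1$.

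We take $\delta$ small and $M$ large, and only then choose $d$. Below, $o(1)$ denotes a quantity tending to zero as $\delta\to0$ and $M\to\infty$, uniformly in $d$, the vectors $u_j$ and the actions.

*An equilibrium.* On the subspace $x_j=s_ju_j$, each $V_j$ is a multiple of $u_j$. For $s\in[-2\varepsilon,2\varepsilon]^n$, its coefficient is $(s_{j+1}-s_{j-1})/24+o(1)$, where $s_0=\varepsilon$ and $s_{n+1}=0$. The limiting affine map is invertible because $n$ is even. Its zero $(0,\varepsilon,\dots,0,\varepsilon)$ is interior to the cube and has norm $1/\sqrt2$. By Brouwer's theorem, the perturbed map has a nearby zero, which is an equilibrium in the unit ball.

*The regret.* Let $p^i$ have blocks $\varepsilon u_j$, so that $\|p^i\|=1/\sqrt2$. One round contributes $F(x^1,p^2)-F(p^1,x^2)$ to the sum of the regrets.

The $\varphi_\varepsilon$ products in $24f$ sum to $\varepsilon(\varepsilon-\varphi_\varepsilon(z_n))$ when all odd coordinates equal $\varepsilon$. They sum to $0$ when all even coordinates equal $\varepsilon$. The coordinates $z_j$ of the benchmarks are $\varepsilon+o(1)$, and $f$ has bounded gradient. The penalties and quadratic terms of the played actions contribute nonnegatively. Those of the benchmarks, and the $\varphi_\delta$ products, are $o(1)$. Therefore

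$$F(x^1,p^2)-F(p^1,x^2)\ge\tfrac1{24}\,\varepsilon\big(\varepsilon-\varphi_\varepsilon(z_n)\big)-o(1).$$

For suitable $\delta$ and $M$, this is at least $\varepsilon^2/48$ when $|z_n|\le\delta$, and at least $-\varepsilon^2/12$ always. Lemma 2 applies by (10). The expected sum of the regrets is thus at least

$$T\varepsilon^2\Big(\frac9{10}\cdot\frac1{48}-\frac1{10}\cdot\frac1{12}\Big)=\frac{T\varepsilon^2}{96}\ge2^{-13}\min\{T,b_T\}.\qquad∎$$

**Proof of Corollary 1.** If everyone plays $0$, each regret is at most $LT$. Together with Theorem 1, this gives the upper bound. Theorem 2 gives the lower bound after adding $N-2$ players with zero losses.

Part (a) follows from $\lim_Tb_T=1+\sup_{v>0}\psi(v)/v^2$. For (b), note that $\varepsilon_T\ge T^{-1/2}$, so $b_T\le1+T\psi(T^{-1/2})$. Conversely, suppose that $b_T=O(\log^\kappa T)$. For small $v$, take $T=\lceil v^{-3}\rceil$. Then $\varepsilon_T\le v$, and hence $\psi(v)/v^2\le b_T=O(\log^\kappa(1/v))$. ∎

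## E Regret Analysis with an Unknown Profile

### E.1 A norm on trajectories

For finitely supported vector sequences on $\mathbb Z$, define

$$(\mathcal Dy)_t=y_t-\sum_{j=0}^{J-1}2^{-j-1}y_{t-2^j},$$

$$\|y\|_\star^2=\sum_t\langle y_t,(\mathcal Dy)_t\rangle=2^{-J}\sum_t\|y_t\|^2+\sum_{j=0}^{J-1}2^{-j-2}\sum_t\|y_t-y_{t-2^j}\|^2.\tag{11}$$

Recall that $J\ge2$ and $T\le2^J$.

**Lemma 3.** *Let $I$ be an interval of at most $T$ integers.*

*(a) $\big|\sum_t\langle w_t,(\mathcal Dy)_t\rangle\big|\le5J\|w\|_\star\|y\|_\star$.*

*(b) $\sup_t\|y_t\|\le\sqrt{2J}\,\|y\|_\star$.*

*(c) $\|\mathbf 1_I\|_\star\le\sqrt J$, and $\|y\mathbf 1_I\|_\star\le\|y\|_\star+\sqrt J\sup_t\|y_t\|$.*

*(d) If $y$ is supported on $I$, then $\big\|\sum_{t\in I}(\mathcal Dy)_t\big\|\le\sqrt{2J}\,\|y\|_\star$.*

*Proof.* The Fourier symbol of $\mathcal D$ is

$$\hat D(\theta)=2^{-J}+\sum_{j<J}2^{-j-1}\big(1-e^{-\mathrm i2^j\theta}\big),\qquad|\theta|\le\pi.$$

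If $|\theta|\ge2^{-J}\pi$, some $j<J$ satisfies $\pi/2\le2^j|\theta|\le\pi$. Keeping only that term or the constant term gives, for all $\theta$,

$$\operatorname{Re}\hat D\ge\max\{2^{-J},|\theta|/(2\pi)\}.$$

Also, $|\operatorname{Im}\hat D|\le J|\theta|/2$. It follows that $|\hat D|\le5J\operatorname{Re}\hat D$ and $\frac1{2\pi}\int_{-\pi}^{\pi}(\operatorname{Re}\hat D)^{-1}d\theta\le2J$. Parseval's identity, Fourier inversion and Cauchy–Schwarz give (a) and (b).

By (11), $\|\mathbf 1_I\|_\star^2\le1+J/2\le J$. The rest of (c) follows from Minkowski's inequality and

$$y_t\mathbf 1_I(t)-y_s\mathbf 1_I(s)=\mathbf 1_I(t)(y_t-y_s)+y_s\big(\mathbf 1_I(t)-\mathbf 1_I(s)\big).$$

The sum in (d) equals $\sum_{t\in I}\tau_ty_t$, where $\tau_t=2^{-J}+\sum_{j<J:\,t+2^j>\max I}2^{-j-1}$. We have $\sum_{t\in I}\tau_t\le1+J/2\le J$, while (11) gives $\sum_t\tau_t\|y_t\|^2\le2\|y\|_\star^2$. Cauchy–Schwarz finishes the proof. ∎

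### E.2 Arbitrary opponents

Within a phase, (LB) says that $g_t=-\Lambda(\mathcal Dy)_{t+1}$. Since $\mathcal D$ uses only present and past values,

$$Q_t=\|y\mathbf 1_{(-\infty,t+1]}\|_\star^2.$$

The iterate that triggers the end of a phase is never played. Thus the actions played in any one phase, extended by zero, satisfy

$$\|y\|_\star\le5\sqrt J,\qquad\sup_t\|y_t\|\le5\sqrt2\,J.\tag{12}$$

These bounds hold for every feedback sequence.

Let $G_q$ be the sum of $\|g_t\|^2$ over the rounds of phase $q$ up to time $T$. Set $G_q=0$ if the phase is not reached.

**Lemma 4.** *Under the assumptions of Proposition 1,*

$$\mathbb E[\mathrm{Reg}^i_T]\le3J+\bar V^2+18J\sum_{q<2J}\min\Big\{\sqrt{\mathbb EG_q},\ 2^{-q}\,\mathbb EG_q\Big\}.$$

*Proof.* Suppose that $\sum_{s=t_0}^t\|g_s\|^2\le\Lambda^2$, and let $\|p\|\le1$. Split $y_s-p=y_{s+1}+(y_s-y_{s+1})-p$. The term $j=0$ of (11) and Lemma 3(d) give

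$$\sum_{s=t_0}^t\langle g_s,y_s-p\rangle\le-\Lambda Q_t+2\Lambda\sqrt{Q_t}+\Lambda\sqrt{2JQ_t}\le\Lambda\big(3\sqrt{JQ_t}-Q_t\big).\tag{13}$$

For each phase that is reached, put $O_q=\Lambda+\max_{\|p\|\le1}\sum_s\langle g_s,y_s-p\rangle$, summing over its rounds. We have three bounds.

- If $G_q\le\Lambda^2$, then (13) gives $O_q\le3J\Lambda$.
- If the phase is completed and $G_q\le\Lambda^2$, then its final $Q_t$ exceeds $25J$. Hence $O_q\le-6J\Lambda$.
- If $G_q>\Lambda^2$, apply (13) before the last round and (12) in that round. This gives $O_q\le3J\Lambda+8J\sqrt{G_q}\le17J\sqrt{G_q}-6J\Lambda$.

Every completed phase therefore satisfies

$$O_q\le17J\sqrt{G_q}\,\mathbf 1\{G_q>4^q\}-3J\,2^{q+1}.$$

The negative term pays for an unfinished phase $q+1$. An unfinished phase $0$ costs at most $3J$. If all phases are completed, the remaining rounds have linearized regret at most $T\bar V\le2^{2J}+\bar V^2$, and the last negative term pays for $2^{2J}$.

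Let $Z_q$ be the norm of the summed noise in phase $q$. The true linearized regret of that phase is at most $O_q+(Z_q-2^q)_+-\sum_s\langle\xi_s,y_s\rangle$. Membership of a round in a phase is known before its feedback. The last sum thus has mean zero, and $\mathbb EZ_q^2\le\mathbb EG_q$.

Finally, both $\sqrt{G_q}\,\mathbf 1\{G_q>4^q\}$ and $(Z_q-2^q)_+$ are at most $\min\{Y,2^{-q}Y^2\}$, with $Y=\sqrt{G_q}$ and $Y=Z_q$ respectively. Taking expectations proves the lemma. ∎

**Proof of Proposition 1.** By Cauchy–Schwarz, $\sum_q\sqrt{\mathbb EG_q}\le\sqrt{2JT(\bar V^2+\psi(\bar V))}$. Apply Lemma 4. ∎

### E.3 Self-play

**Proof of Theorem 3.** Extend the joint trajectory by zero outside $[1,T]$. Each player's trajectory is a sum of at most $2J$ disjoint pieces satisfying (12). Hence

$$\|\mathbf x\|_\star\le10\sqrt NJ^{3/2},\qquad\sup_t\|\mathbf x_t\|\le5\sqrt{2N}\,J.$$

Write $V_t=V^i(\mathbf x_t)$. Then $\|V_t\|\le L(1+\|\mathbf x_t\|)\le\bar V:=8L\sqrt NJ$. By (11) and Lipschitz continuity, the sequence $V_t-V^i(0)$ has $\star$-norm at most $L\|\mathbf x\|_\star$. Lemma 3(c) now gives, for every interval $I\subseteq[1,T]$,

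$$\|V\mathbf 1_I\|_\star\le L\|\mathbf x\|_\star+\sqrt J\,\bar V\le18L\sqrt NJ^{3/2}.$$

Fix a phase $q$ of player $i$, and let $I$ consist of all its rounds except the last. For $t\in I$, we have $g_t=-\Lambda(\mathcal Dy)_{t+1}$, where $y$ is the played piece. Apply Lemma 3(a), shift invariance and (12), and bound the last round separately. For every realization,

$$\sum_{t\in\text{phase }q}\langle V_t,g_t\rangle\le\Gamma\Lambda+\bar V\sqrt{G_q},\qquad\Gamma:=450L\sqrt NJ^3.$$

The expectation of the left side is $\mathbb E\sum_{t\in\text{phase }q}\|V_t\|^2$.

Write $b=b_T$. By (1) and (2), $\mathbb E_t\|g_t\|^2\le b\|V_t\|^2+b^2/T$. Consequently,

$$\mathbb EG_q\le b\Gamma\Lambda+b\bar V\sqrt{\mathbb EG_q}+b^2.$$

Young's inequality and $\bar V^2+2\le\Gamma^2$ yield $\mathbb EG_q\le2b\Gamma\Lambda+b^2\Gamma^2$.

If $\Lambda\le b\Gamma$, then $\sqrt{\mathbb EG_q}\le3b\Gamma$. If $\Lambda>b\Gamma$, then $\mathbb EG_q/\Lambda\le3b\Gamma$. Lemma 4 therefore gives

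$$\mathbb E[\mathrm{Reg}^i_T]\le3J+\bar V^2+108J^2b\Gamma,$$

which is the claimed bound. ∎

## F Analysis of Potential Games

**Proof of Theorem 4(a).** Put

$$s_k=\frac{k^{-3/2}}{\log(k+2)},\qquad B_k=\lceil4N\sigma^2s_k^{2\alpha-2}\rceil,\qquad a_k=\frac k8,\qquad A_k=\sum_{j\le k}a_j.$$

Start from $\mathbf Z_1=\mathbf Y_0=0$. In stage $k$, play $\mathbf X_k=(A_{k-1}\mathbf Y_{k-1}+a_k\mathbf Z_k)/A_k$ for $B_k$ rounds. With $\bar g_k$ the average feedback, set

$$\mathbf Y_k=\mathbf X_k-\bar g_k,\qquad\mathbf Z_{k+1}=\mathbf Z_k-a_k\bar g_k.$$

These updates separate across the players. Writing $V_k=\nabla\Phi(\mathbf X_k)$, inequality (1) gives $\mathbb E\|\bar g_k\|^2\le\frac54\mathbb E\|V_k\|^2+\frac14s_k^2$.

Normalize $\min\Phi=\Phi(\mathbf x^*)=0$, with $\|\mathbf x^*\|\le1$. Convexity and smoothness give

$$A_k\Phi(\mathbf X_k)-A_{k-1}\Phi(\mathbf Y_{k-1})\le a_k\langle V_k,\mathbf Z_k-\mathbf x^*\rangle,$$

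$$\Phi(\mathbf Y_k)\le\Phi(\mathbf X_k)-\langle V_k,\bar g_k\rangle+\tfrac12\|\bar g_k\|^2.$$

Let $E_k=\mathbb E\big[A_k\Phi(\mathbf Y_k)+\frac12\|\mathbf Z_{k+1}-\mathbf x^*\|^2\big]$. Since $a_k^2\le A_k/4$,

$$E_k-E_{k-1}\le-A_k\mathbb E\|V_k\|^2+\tfrac58A_k\mathbb E\|\bar g_k\|^2\le-\tfrac7{32}A_k\mathbb E\|V_k\|^2+\tfrac5{32}A_ks_k^2.$$

The series $\sum_kA_ks_k^2$ converges and $E_0\le1/2$. Thus $E_k$ and $A_k\mathbb E\|V_k\|^2$ are bounded. By convexity, $\Phi(\mathbf X_k)\le\Phi(\mathbf Y_k)+\langle V_k,\bar g_k\rangle$, so $\mathbb E\Phi(\mathbf X_k)=O(k^{-2})$.

A player's regret in any round is at most $\Phi(\mathbf x_t)$. By time $T$, at most $K=O(T^{1/(4-3\alpha)})$ stages have begun. The expected regret is therefore

$$O\Big(\sum_{k\le K}B_k/k^2\Big)=O\Big(\sum_{k\le K}k^{1-3\alpha}\log^2(k+2)\Big),$$

which proves both claims. ∎

**Proof of Theorem 4(b).** Let $n=\lceil(80T)^{1/(4-3\alpha)}\rceil$, $z_0=\varepsilon=n^{-1/2}$ and $\nu=n^{-3/2}$. Define $H$ by $H(0)=0$ and $H'(s)=\min\{(s-2\delta)_+,\nu\}$, and put

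$$f(z)=\tfrac15\sum_{j=1}^nH(z_{j-1}-z_j).$$

This function is convex and nonnegative. Its gradient is a $\frac45$-Lipschitz $(\nu,\delta)$-chain. Lift it as in (8) to the convex function $\Phi=f(z)+\frac\mu2\|\mathbf x\|^2$, whose gradient is $1$-Lipschitz.

Let $p$ have blocks $\varepsilon u_j$, so that $\|p\|=1$. For $M$ large in terms of $\delta$, the function $f$ vanishes at $z(p)$, and so $\Phi(p)=\mu/2$. Since $\Phi\ge\frac\mu2\|\mathbf x\|^2$, a minimizer lies in the unit ball. The regret against $p$ in any round is at least $-\mu/2$.

When $|z_n|\le\delta$, Jensen's inequality gives

$$f(z)\ge\frac n5H\Big(\frac{\varepsilon-\delta}n\Big),$$

and the right side tends to $1/(10n^2)$ as $\delta\to0$. Lemma 2 applies because $n\psi(\nu)/\nu^2=n^{4-3\alpha}\ge80T$. Taking $\delta$ small and then $M$ large gives expected regret at least $T/(20n^2)=\Omega(T^{(2-3\alpha)/(4-3\alpha)})$. ∎
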